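# A dual algorithm with a prescribed rate for convex generalized fractional programs, and the precision it requires

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual algorithm of Barros, Frenk, Schaible and Zhang minimizes the largest of $m$ convex–concave ratios over a compact convex set, assuming nonnegative numerators or affine denominators. If the denominators lie in $[1,\kappa]$, each iteration multiplies the error by at most $1-1/\kappa$, and convergence is superlinear under a uniqueness condition. We replace its parametric subproblem by another convex program, so that each iteration divides the duality gap by any prescribed number $p\ge1$. No uniqueness or smoothness is needed, and it suffices to solve the subproblem to within $\kappa^{-p-1}/p$ times the current gap. For linear data the subproblem can be a linear program. We also prove a matching lower bound in an oracle model that admits arbitrary normalized convex and single-ratio subproblems. To find the optimal value within $\varepsilon$ from $N$ subproblems, a precision of $\Theta(\varepsilon^{-1/N}\log\kappa+\log(1/\varepsilon))$ bits is necessary and sufficient, with absolute constants. Necessity is proved for deterministic methods, $\kappa\ge2$, $\varepsilon\le 1/4$ and sufficiently many ratios; for $\kappa=2$, $9^N$ ratios are enough.

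*Keywords:* Generalized fractional programming; Dinkelbach-type algorithms; Duality; Rate of convergence; Inexact subproblems; Oracle complexity

## 1. Introduction

A generalized fractional program asks for a point at which the largest of several ratios is as small as possible. With one convex–concave ratio, a change of variables turns the problem into a convex program [7,22]. With several ratios, one usually solves a sequence of convex programs depending on a parameter. Crouzeix, Ferland and Schaible [10,11] extended Dinkelbach's method [12] in this way and approached the optimal value from above. Barros, Frenk, Schaible and Zhang [2] introduced a dual algorithm that approaches it from below.

These methods converge linearly, and their faster rates require uniqueness or regularity of solutions [2,3,6]. Gugat [14] gave an algorithm that is always superlinear. Superlinear convergence alone, however, does not say how much a given iteration gains, or how accurately its subproblem must be solved.

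We answer both questions for a modified dual algorithm. Let $\kappa$ be the quotient of an upper and a positive lower bound on the denominators. Under the assumptions of [2], one choice of convex subproblem improves the factor $1-1/\kappa$ of [2, Theorem 3.1] to $1-\kappa^{-1/p}$, for any $p\ge1$. A second choice divides the duality gap by $p$ and tolerates an explicit error. Neither estimate depends on the number of variables or ratios. Since $p$ may change between iterations, one obtains, for example, global quadratic convergence of the gap on every instance.

A large $p$ is paid for in precision, and we show that this cost cannot be avoided. With sufficiently many ratios and $\kappa\ge2$, no deterministic method based on convex or single-ratio subproblems can save more than a constant factor in the number of bits. These results count subproblems and their precision. They do not bound arithmetic operations, as the analysis of interior-point methods does [19], and we report no numerical experiments.

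Section 2 recalls the dual algorithm and the known rates. Section 3 introduces the new subproblem and proves the convergence theorem. Section 4 gives piecewise linear versions, and Section 5 proves the lower bound.

## 2. Parametric algorithms and their rates

Let $\mathcal X\subset\mathbb R^n$ be nonempty, compact and convex, and let $I:=\{1,\dots,m\}$. For $i\in I$, let $f_i$ be continuous and convex on $\mathcal X$, and let $g_i$ be continuous, positive and concave on $\mathcal X$. As in [2], we assume that all $f_i$ are nonnegative or all $g_i$ are affine. Fix numbers with
$$0<\delta\le g_i(x)\le\Delta\quad(x\in\mathcal X,\ i\in I),\qquad \kappa:=\Delta/\delta .$$
Write $f=(f_i)_{i\in I}$ and $g=(g_i)_{i\in I}$, and let $\Sigma$ be the unit simplex in $\mathbb R^m$. The primal problem and the dual problem of [2] are
$$(P)\qquad \mu^*:=\min_{x\in\mathcal X}\psi(x),\qquad \psi(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)},$$
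$$(Q)\qquad \max_{y\in\Sigma}c(y),\qquad c(y):=\min_{x\in\mathcal X}\frac{y^Tf(x)}{y^Tg(x)} .$$
The functions $\psi$ and $c$ are continuous, and both problems have value $\mu^*$ [2, Section 3]. Put $F(y,\mu):=\min_{x\in\mathcal X}y^T(f(x)-\mu g(x))$.

**Algorithm 2.1** (Dual algorithm of [2]).

*Step 0.* Choose $y_0\in\Sigma$, compute $c(y_0)$ and set $k:=0$.

*Step 1.* Find a maximizer $y_{k+1}$ of $F(\cdot,c(y_k))$ on $\Sigma$.

*Step 2.* If the maximum is zero, stop.

*Step 3.* Compute $c(y_{k+1})$, increase $k$ by one and return to Step 1.

The contraction factor in [2, Theorem 3.1] is one minus a quotient of two numbers in $[\delta,\Delta]$. It therefore gives
$$\mu^*-c(y_{k+1})\le(1-1/\kappa)\,(\mu^*-c(y_k)).\tag{1}$$
Convergence is superlinear if the minimum defining $c(y_*)$ is attained at only one point for every solution $y_*$ of $(Q)$ [2, Lemma 3.3]. Without this condition, (1) is close to the truth even for linear data.

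**Example 2.1.** Let $\kappa>2$, $\mathcal X=[0,1]$, $f(x)=(x,-x)$ and $g(x)=(1+(\kappa-1)x,\ 2+(\kappa-2)x)$. Then $\mu^*=0$. For $y=(1-t,t)$ with $t>1/2$ we have $c(y)=(1-2t)/\kappa$. Suppose that $c(y_k)=-e$ with $0<e<1/(\kappa-2)$. The function
$$F(y,-e)=\min\{e(1+t),\ 1-2t+e\kappa\}$$
is largest where its two terms agree, at $t=(1+e(\kappa-1))/(2+e)\in(1/2,1)$. The next error is $e(1-(1+t)/\kappa)$, which lies between $(1-2/\kappa)e$ and $e$. The same argument applies to all later iterations.

The scaled primal method of [11] has order at least $(1+\sqrt5)/2$ under regularity conditions [6], while Gugat's method [14] is superlinear without them. Proximal primal and dual methods, including inexact versions, are analyzed in [13,21]. For one ratio, higher orders are available under smoothness assumptions [8,24]. Without smoothness, Wang, Chen and Xia [24] show that the best worst-case error after $N$ exact solutions of the usual single-ratio parametric problem is $\exp(-N\log N+O(N))$. We obtain faster rates by changing the subproblem.

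## 3. A curved subproblem and the resulting algorithm

The usual parametric problem minimizes $\max_i g_i\cdot(f_i/g_i-\mu)$. The weights $g_i$ distort the ratios by a factor of up to $\kappa$, which explains (1). If a rapidly growing convex function is applied to the ratios before they are weighted, the distortion matters much less, and the problem stays convex.

Convexity is preserved by the perspective construction, which also underlies [7,22]. The general idea that steep rescalings make quasiconvex level sets approximately those of a convex function goes back to Kannai [16] and Mas-Colell [17]. Here we need an explicit construction with a dual and an error estimate.

**Definition 3.1.** A *kernel* is a convex nondecreasing function $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=0$ and $\chi(r)>0$ for $r>0$. A number $\mu$ is *admissible* if $\mu\le\mu^*$ and every $f_i-\mu g_i$ is convex.

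A kernel is an increasing bijection of $[0,\infty)$. By our assumptions, every value $c(y)$ is admissible. For $a,u\in\mathbb R^m$ with $u>0$, put
$$h(a,u):=\max_{i\in I}u_i\chi(a_i/u_i).$$
Let $\mathcal D$ be the convex set of pairs $(v,z)\in\mathbb R^m\times\mathbb R^m$ such that $v^Ta-z^Tu\le h(a,u)$ for all such $a,u$. For admissible $\mu$ consider
$$(P_{\mu,\chi})\qquad\min_{x\in\mathcal X}\Phi(x),\qquad \Phi(x):=h(f(x)-\mu g(x),g(x)),$$
$$(Q_{\mu,\chi})\qquad\max_{(v,z)\in\mathcal D}D(v,z),\qquad D(v,z):=\min_{x\in\mathcal X}\{v^T(f(x)-\mu g(x))-z^Tg(x)\}.$$
For $\chi(r)=r$ we have $\mathcal D=\Sigma\times\mathbb R^m_+$ and the optimal $z$ is zero, so $(Q_{\mu,\chi})$ is Step 1 of Algorithm 2.1.

We use the following optimality condition [20, Theorem 27.4]. If a finite convex function on an open convex set attains its minimum over a convex subset $C$ at $\bar x$, then it has a subgradient $\zeta$ at $\bar x$ with $\zeta^T(x-\bar x)\ge0$ on $C$.

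**Lemma 3.1.** *The function $\Phi$ is convex, $\mathcal D\subseteq\mathbb R^{2m}_+$, and both problems have optimal solutions with the same value.*

**Proof.** The function $h$ is a maximum of perspectives of convex functions, so it is convex and positively homogeneous. It is nondecreasing in $a$. It is nonincreasing in $u$, because $\chi(tr)\le t\chi(r)$ for $0\le t\le1$. Hence $\Phi$ is convex. In the inequality defining $\mathcal D$, letting $a_i\to-\infty$ gives $v_i\ge0$, and taking $a=0$ gives $z\ge0$. The same inequality gives $D(v,z)\le\Phi(x)$ for all feasible points.

Let $\bar x$ minimize the continuous function $\Phi$. Then $(\bar a,\bar u):=(f(\bar x)-\mu g(\bar x),g(\bar x))$ minimizes $h$ on the convex set
$$C:=\{(a,u):\ a\ge f(x)-\mu g(x),\ 0<u\le g(x)\text{ for some }x\in\mathcal X\}.$$
Let $(v,-z)$ be the subgradient given by the optimality condition. Homogeneity implies $(v,z)\in\mathcal D$ and $v^T\bar a-z^T\bar u=\Phi(\bar x)$. This linear function attains its minimum over $C$ at $(\bar a,\bar u)$, so $D(v,z)=\Phi(\bar x)$. $\square$

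For $\eta\ge0$, call $(x,v,z)\in\mathcal X\times\mathcal D$ an *$\eta$-solution* if $\Phi(x)-D(v,z)\le\eta$. Such a triple bounds $\mu^*$ from both sides.

**Lemma 3.2.** *Let $(x,v,z)$ be an $\eta$-solution, and define $r\ge0$ by $\Delta\chi(r)=\max\{\Phi(x)-\eta,0\}$.*

(a) *If $r>0$, then $v\ne0$ and $c(v/\|v\|_1)\ge\mu+r$. In all cases $\mu+r\le\mu^*$.*

(b) *We have $\chi(\psi(x)-\mu)\le\kappa\chi(r)+\eta/\delta$.*

(c) *Suppose that $\mu^*\le\mu+w$, that $d>0$, and that*
$$\chi(s+d)\ge\kappa\chi(s)+\eta/\delta\qquad(0\le s\le w).\tag{2}$$
*Then $\psi(x)\le\mu+r+d$.*

**Proof.** Let $r>0$. Then $D(v,z)\ge\Delta\chi(r)>0$, and $v\ne0$ because $z\ge0$. For any $x'\in\mathcal X$, the definitions of $\mathcal D$ and $D$ give
$$r\,v^Tg(x')-z^Tg(x')\le h(rg(x'),g(x'))\le\Delta\chi(r)\le v^T(f(x')-\mu g(x'))-z^Tg(x').$$
Thus $v^Tf(x')\ge(\mu+r)v^Tg(x')$. This proves (a), the case $r=0$ being admissibility.

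Since $\psi(x)\ge\mu$, an index attaining $\psi(x)$ shows that
$$\delta\chi(\psi(x)-\mu)\le\Phi(x)\le\Delta\chi(r)+\eta,$$
which is (b). In (c) we have $r\le w$ by (a). Hence (b) and (2) give $\chi(\psi(x)-\mu)\le\chi(r+d)$, and $\chi$ is increasing on $[0,\infty)$. $\square$

This leads to the following method. Like Algorithm 2.1, it solves one convex program with its dual and one single-ratio problem in each iteration.

**Algorithm 3.1** (Dual algorithm with kernels).

*Step 0.* Choose $x_0\in\mathcal X$ and $y_0\in\Sigma$, compute $c(y_0)$ and set $k:=0$.

*Step 1.* If $\psi(x_k)=c(y_k)$, stop.

*Step 2.* Choose a kernel $\chi_k$ and a tolerance $\eta_k\ge0$. Find an $\eta_k$-solution $(x_{k+1},v,z)$ for $\mu=c(y_k)$ and $\chi=\chi_k$.

*Step 3.* Put $y_{k+1}:=v/\|v\|_1$ if $\Phi(x_{k+1})>\eta_k$, and $y_{k+1}:=y_k$ otherwise. Compute $c(y_{k+1})$, increase $k$ by one and return to Step 1.

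Denote the dual error and the duality gap by
$$e_k:=\mu^*-c(y_k),\qquad w_k:=\psi(x_k)-c(y_k),$$
so that $0\le e_k\le w_k$. For $w>0$ and $p\ge1$ define the truncated exponential kernel
$$\chi_{w,p}(r):=\int_0^r\min\{1,\kappa^{\,ps/w-p-1}\}\,ds.\tag{3}$$
It satisfies $|\chi_{w,p}(r)|\le|r|$. Each term of $\Phi$ is then no larger in absolute value than the usual term $f_i-\mu g_i$, so the tolerance below is not obtained by magnifying the objective.

**Theorem 3.1.** *Under the assumptions of Section 2, the values $c(y_k)$ generated by Algorithm 3.1 are nondecreasing. The following statements hold in every iteration and for every $p\ge1$.*

(a) *If $\chi_k(r)=\max\{r,0\}^p$ and $\eta_k=0$, then*
$$e_{k+1}\le(1-\kappa^{-1/p})\,e_k\le\frac{\ln\kappa}{p}\,e_k,\qquad w_{k+1}\le(\kappa^{1/p}-1)\,e_k .$$

(b) *If $\chi_k=\chi_{w_k,p}$ and $\eta_k\le\delta w_k/(p\kappa^{p+1})$, then*
$$w_{k+1}\le w_k/p .$$

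**Proof.** Put $\mu=c(y_k)$ and take $r$ from Lemma 3.2. Part (a) of that lemma and Step 3 give
$$c(y_{k+1})\ge\mu+r,\tag{4}$$
which proves monotonicity.

For (a), Lemma 3.2(b) yields $e_k\le\psi(x_{k+1})-\mu\le\kappa^{1/p}r$. By (4),
$$e_{k+1}\le e_k-r\le(1-\kappa^{-1/p})e_k,\qquad w_{k+1}\le(\kappa^{1/p}-1)r\le(\kappa^{1/p}-1)e_k .$$
The remaining inequality follows from $1-\exp(-t)\le t$.

For (b), put $d=w_k/p$. For $0\le s\le w_k$, the integrand in (3) at $s+d$ is $\kappa$ times its value at $s$. Therefore
$$\chi_k(s+d)=\kappa\chi_k(s)+\chi_k(d),\qquad \chi_k(d)\ge d\kappa^{-p-1}\ge\eta_k/\delta .$$
Thus (2) holds with $w=w_k$. Lemma 3.2(c) and (4) give $w_{k+1}\le d$. $\square$

For $p=1$, part (a) is the estimate (1). Other choices give the following rates.

**Corollary 3.1.** *Use $p=p_k$ in iteration $k$.*

(a) *In Theorem 3.1(a), any choice $p_k\to\infty$ gives finite termination or Q-superlinear convergence of $c(y_k)$. The numbers $\delta$ and $\Delta$ need not be known.*

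(b) *In Theorem 3.1(b), the choice $p_k=2w_0/w_k$ gives $w_{k+1}\le w_k^2/(2w_0)$ from the first iteration on.*

(c) *Let $0<\varepsilon<w_0$ and let $N\ge1$ be an integer. In Theorem 3.1(b), the constant choices $p=(w_0/\varepsilon)^{1/N}$ and $\eta=\delta\varepsilon/(p\kappa^{p+1})$ give $w_k\le\varepsilon$ for some $k\le N$.*

*In (a) and (b), every accumulation point of $(x_k,y_k)$ solves $(P)$ and $(Q)$.*

**Proof.** Substitute these choices in Theorem 3.1. In (b), induction gives $w_k\le w_0$ and hence $p_k\ge2$. In (c), the tolerance condition holds as long as $w_k>\varepsilon$. In (a) and (b) we have $w_k\to0$, so the last statement follows from the continuity of $\psi$ and $c$. $\square$

The size of the subproblem does not grow with $p$. For the power kernel, $u\chi(a/u)\le t$ means $t\ge0$ and $a\le t^{1/p}u^{1-1/p}$. For the kernel (3) with $\kappa>1$, put $\alpha=w/(p\ln\kappa)$. The constraint then means that, for some $a'\le a$,
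$$\alpha\kappa^{-p-1}\bigl(u\exp(a'/(\alpha u))-u\bigr)+a-a'\le t .$$
Each ratio thus contributes one three-dimensional power or exponential cone. The single-ratio problem in Step 3 can also be omitted, since the proof uses only the explicit lower bound $\mu+r$.

## 4. Piecewise linear versions of the algorithm

If $f$ and $g$ are affine and $\mathcal X$ is a polytope, Step 1 of Algorithm 2.1 is a linear program. This property can be retained. For an integer $p\ge1$ and $d=w/p$, let $\bar\chi_{w,p}$ be the kernel with slope $\kappa^{j-p}$ on $[jd,(j+1)d]$ for $j=0,\dots,p$, the first and last pieces being extended linearly.

**Lemma 4.1.** *For integer $p$, Theorem 3.1(b) remains true with $\bar\chi_{w_k,p}$ in place of $\chi_{w_k,p}$.*

**Proof.** For $0\le s\le w$ we have $\bar\chi_{w,p}(s+d)=\kappa\bar\chi_{w,p}(s)+d\kappa^{-p}$. This gives (2), and the rest of the proof is unchanged. $\square$

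For linear data the resulting subproblem has $n+1$ variables and $m(p+1)$ inequalities besides those of $\mathcal X$. If it is solved exactly, far fewer inequalities suffice for large $p$. We combine repeated squaring [5] with the reflection technique of Ben-Tal and Nemirovski [4], developed further by Kaibel and Pashkovich [15].

Let $0<\lambda<1$ and let $L\ge1$ be an integer. Let $\xi$ be the piecewise linear kernel that interpolates $r^2$ at $0$ and at $\lambda^j$ for $0\le j\le2^L$, vanishes for $r\le0$, and has slope $2$ for $r\ge1$.

**Lemma 4.2.** *For $u>0$, the inequality $u\xi(a/u)\le t$ can be expressed by a homogeneous linear system with $O(L)$ variables and constraints.*

**Proof.** Let $C_l$ be the cone in $(a,u,t)$-space generated by $(\lambda^j,1,\lambda^{2j})$ for $0\le j\le2^l$. Listing the vertices and extreme directions of the epigraph of $\xi$ shows that the inequality is equivalent to
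$$(a,u,t)\in C_L+\operatorname{cone}\{(0,1,0),(-1,0,0),(1,0,2)\}.$$

Put $\omega=\lambda^{2^{l+1}}$. The linear map
$$R(a,u,t):=(a,t/\omega,\omega u)=(a,u,t)+(t-\omega u)(0,1/\omega,-1)$$
sends the generator with index $j$ to a positive multiple of the generator with index $2^{l+1}-j$. Hence $C_{l+1}=C_l+RC_l$. Since $t-\omega u\ge0$ on $C_l$, we obtain
$$C_{l+1}=\{(a,u,t)+s(0,1/\omega,-1):\ (a,u,t)\in C_l,\ 0\le s\le t-\omega u\}.$$
Indeed, the right side is a convex cone containing $C_l$ and $RC_l$, and each of its points lies between a point of $C_l$ and its image under $R$. The cone $C_0$ has two generators, and each step adds a bounded number of variables and constraints. $\square$

**Theorem 4.1.** *Let $f$ and $g$ be affine, let $\mathcal X$ be a polytope given by linear inequalities, and let $p\ge1$. There is a kernel for which an exact iteration of Algorithm 3.1 gives $w_{k+1}\le w_k/p$, and for which the subproblem is a linear program with*
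$$O\bigl(m\log^2(2p+p\ln\kappa)\bigr)$$
*variables and constraints besides those of $\mathcal X$.*

**Proof.** Put $\lambda=1-1/(4p)$. Let $q$ and $J$ be the least positive integers with $\lambda^{2^q}\le1/\kappa$ and $\lambda^{J-1}\le1/(2p)$, and put $L=q+\lceil\log_2J\rceil$. Since $\lambda\le\exp(-1/(4p))$, we have $L=O(\log(2p+p\ln\kappa))$.

Let $\xi_q$ be the $q$-fold composition of $\xi$, and take the kernel $\chi(r)=\xi_q(r/(2w_k))$. By monotonicity, $u\chi(a/u)\le t$ holds exactly when there are $t_0=a/(2w_k),t_1,\dots,t_q=t$ with $u\xi(t_{l-1}/u)\le t_l$ for $1\le l\le q$. Lemma 4.2 now gives the stated size.

Since $2^qJ\le2^L$, we have $\xi_q(\lambda^j)=\lambda^{2^qj}$ for $0\le j\le J$. Let $0\le s\le1/2$, and let $j\le J$ be the largest index with $\lambda^j\ge s$. Then $j\ge1$. If $j<J$, then $\lambda^{j-1}-s\le1-\lambda^2\le1/(2p)$. If $j=J$, then $\lambda^{j-1}\le1/(2p)$. In both cases
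$$\xi_q(s+1/(2p))\ge\xi_q(\lambda^{j-1})\ge\kappa\,\xi_q(\lambda^j)\ge\kappa\,\xi_q(s).$$
This is (2) with $w=w_k$, $d=w_k/p$ and $\eta=0$. Lemma 3.2(c) and (4) finish the proof. $\square$

With $p=w_0/\varepsilon$, a single linear program of size polylogarithmic in $1/\varepsilon$ thus yields an $\varepsilon$-optimal point. Its coefficients, however, have a very wide range, as in Schewe's reduction of games to linear programming [23]. We next show that high precision is needed whenever few subproblems are used.

## 5. The precision required by any method

Fix $\kappa\ge2$ and put $Z:=[-\kappa,\kappa]^m\times[1,\kappa]^m$. For $x=(a,u)\in Z$ let $f(x)=a$ and $g(x)=u$, so that $\delta=1$ and $\Delta=\kappa$. An *instance* is a nonempty compact convex set $\mathcal X\subseteq Z$ with $|\mu^*|\le1$. A method knows $m$ and $\kappa$, and learns about $\mathcal X$ only through subproblems.

A *query* consists of a finite convex function $\phi$ and a finite concave function $\gamma$, defined on an open convex neighborhood of $Z$, with
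$$0\le\phi\le1,\qquad 1\le\gamma\le\kappa\qquad\text{on }Z .$$
It asks for the minimum of $\phi/\gamma$ on $\mathcal X$. An *answer with $b$ bits*, that is, with tolerance $\eta=2^{-b}$, consists of a point $x\in\mathcal X$ and a subgradient $\zeta$ of $\phi-t\gamma$ at $x$, where $t=\phi(x)/\gamma(x)$, such that
$$\zeta^T(x'-x)+\eta\ge0\qquad(x'\in\mathcal X).\tag{5}$$
The vector $\zeta$ is the dual information. It certifies that $\phi/\gamma\ge t-\eta$ on $\mathcal X$. By the optimality condition, an answer with $\eta=0$ exists at every minimizer.

After shifting and rescaling, this model contains the subproblems of Algorithms 2.1 and 3.1 and of the Dinkelbach-type algorithms. There is no limit on the complexity of $\phi$ and $\gamma$, or on the exact computations performed between queries.

Let $b^*=b^*(m,\kappa,N,\varepsilon)$ be the infimum of the $b\ge0$ for which some deterministic method, using at most $N$ adaptive queries, returns a number within $\varepsilon$ of $\mu^*$ for every instance and all valid answers with $b$ bits.

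We bound $b^*$ from below with a resisting oracle in the sense of Nemirovski and Yudin [18]. Our argument rests on a quantitative form of the classical obstruction to convexifying a quasiconvex function (see [9]), expressed through inequalities of Afriat's type [1]. If a query locates the optimal value on each of a chain of instances, its scaled multipliers must grow geometrically along the chain. The main task is to make this argument repeatable after every answer.

**Definition 5.1.** A *position* consists of a nonempty set $V\subseteq I$, a level $\mu$, a width $w>0$, a centre $x^0=(a^0,u^0)$, a finite set $\mathcal A\subset Z$ and a finite set $\mathcal L$ of affine functions. Its *free region* $\mathcal T$ is the set of $(a,u)$ with
$$u_i=u_i^0,\quad|a_i-a_i^0|\le w\qquad(i\notin V),$$
$$1\le u_i\le\kappa,\quad|a_i-\mu u_i|\le wu_i\qquad(i\in V),\qquad\sum_{i\in V}u_i\le2|V| .$$
We require:

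(C1) $(a_i^0,u_i^0)=(\mu,1)$ for $i\in V$, $a^0\le\mu u^0$, and $\mathcal T\subseteq\{(a,u)\in Z:|a_i|\le u_i/2\text{ for all }i\}$;

(C2) $a_i\ge(\mu+w)u_i$ for all $(a,u)\in\mathcal A$ and $i\in V$;

(C3) every function in $\mathcal L$ is nonnegative on $\mathcal A\cup\mathcal T$.

The set $\mathcal A$ will record the points returned so far, and $\mathcal L$ the affine functions of $x'$ in (5). For $W\subseteq I$, write $\iota_W:=(\mathbf 1_W,0)\in\mathbb R^m\times\mathbb R^m$, where $\mathbf 1_W$ is the indicator vector of $W$.

**Lemma 5.1.** *For every position there are two instances, with optimal values $\mu$ and $\mu+w$, which contain $\mathcal A$ and on which all functions in $\mathcal L$ are nonnegative.*

**Proof.** For $t\in\{0,w\}$, take the convex hull of $\mathcal A$ and the point $x^0+t\iota_V\in\mathcal T$. At this point $\psi=\mu+t$, and $|\mu+t|\le1/2$ by (C1). By (C2), any $i\in V$ satisfies $a_i\ge(\mu+t)u_i$ on the whole hull. Thus the optimal value is $\mu+t$. The last assertion follows from (C3). $\square$

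**Lemma 5.2.** *Consider a position, a query and a tolerance $\eta>0$. Let $M\ge2$ and $\nu\ge1$ be integers with $\kappa^{(M-1)/2}\ge w/\eta$. Assume either*

(i) *$|V|\ge3\nu\max\{M+1,\kappa\}$, or*

(ii) *$\kappa=2$ and $|V|\ge9\nu$.*

*Then there are a point $x\in Z$, a subgradient $\zeta$ of $\phi-(\phi(x)/\gamma(x))\gamma$ at $x$, and a new position with*
$$|V'|=\nu,\qquad w'=2^{-20}w/M,\qquad\mathcal A'=\mathcal A\cup\{x\},\qquad\mathcal L'=\mathcal L\cup\{\zeta^T(\cdot-x)+\eta\}.$$

**Proof.** Put
$$\theta=2^{-7},\qquad d=\frac{w}{4M},\qquad\tau=\theta d,\qquad\mu_k=\mu+kd,\qquad s=3\nu ,$$
so that $w'=\theta\tau/16$.

*Part 1: a chain of trial instances.* In case (i), choose disjoint sets $V_0,\dots,V_M\subset V$ of size $s$, and put $K_j=\{1,\dots,M\}$. In case (ii), choose three disjoint subsets $V_0,V_1,V_2$ of $V$ of size $s$, extend them by $V_{k+3}=V_k$ to all integers $k$, and put $K_j=\{j-1,j,j+1\}$. In both cases $\kappa s\le|V|$.

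Let $\mathcal G_k$ be the polytope of points $(a,u)$ satisfying the following conditions.

- For $i\notin V$: $u_i=u^0_i$ and $|a_i-a_i^0|\le\tau$.
- For $i\in V_k$: $1\le u_i\le\kappa$ and $\mu_ku_i\le a_i\le(\mu_k+\tau)u_i$. Moreover, $\sum_{i\in V_k}u_i\le2s$.
- For $i\in V\setminus V_k$: $|a_i-(\mu_k-\tau)u_i|\le\tau$, where $u_i=\kappa$ on $V_{k-1}$ and $u_i=1$ otherwise.

For $1\le j\le M$ and $k\in K_j$ define
$$\mathcal G_k^-:=\mathcal G_k-(\kappa-1)(d-2\tau)\,\iota_{V_{k-1}},$$
$$\mathcal H_j:=\bigcup_{k\in K_j}\Bigl[(\mathcal G_k\cup\mathcal G_k^-)+\bigl((j-k)d+3\tau\bigr)\iota_V\Bigr],\qquad\mathcal X_j:=\operatorname{conv}(\mathcal A\cup\mathcal G_j\cup\mathcal H_j).$$

On $\mathcal G_k\cup\mathcal G_k^-$ we have $\sum_{i\in V}(u_i-1)\le\kappa s\le|V|$ and $|a_i-\mu_ku_i|\le du_i$ for $i\in V$. A point of $\mathcal H_j$ arising from the index $k$ therefore satisfies
$$|a_i-\mu_ju_i|\le(2|j-k|+2)\,du_i\le2Mdu_i\qquad(i\in V).\tag{6}$$
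Since $|\mu_j-\mu|\le Md$ and $w=4Md$, it follows that $\mathcal G_j\cup\mathcal H_j\subseteq\mathcal T$.

Let $(x_j,\zeta_j)$ be an exact answer to the query on the polytope $\mathcal X_j$. Put $\gamma_j=\gamma(x_j)$, $t_j=\phi(x_j)/\gamma_j$ and $\ell_j(x)=\zeta_j^T(x-x_j)$. Then
$$\ell_j\ge0\ \text{ on }\mathcal X_j,\qquad\ell_j\le\phi-t_j\gamma\le1\ \text{ on }Z.\tag{7}$$
Let $v^j$ be the $a$-part of $\zeta_j$, and put
$$\beta_j=\|v^j\|_1,\qquad\sigma_j=\beta_j-\sum_{i\in V_j}\max\{v_i^j,0\}.$$
By (C1), adding $(\kappa/2)\operatorname{sign}v^j$ to the $a$-part of a point of $\mathcal G_j$ gives a point of $Z$. Hence (7) yields $\beta_j\le2/\kappa$, and so
$$\beta_j\gamma_j\le2.\tag{8}$$
Finally, write $x_j$ as a convex combination of a point of $\mathcal G_j$ and a point of $\operatorname{conv}(\mathcal A\cup\mathcal H_j)$. Let $\pi_j$ be the weight of the latter.

*Part 2: the ratios to be retained.* Fix $j$, and put $\rho_i(a,u)=(a_i-\mu_ju_i)/\tau$ for $i\in V_j$. The definitions give the following bounds.

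- On $\mathcal A$ we have $\rho_i\ge u_i$, by (C2).
- On $\mathcal G_j$ we have $\rho_i\ge0$ and $\sum_{i\in V_j}u_i\le2s$.
- On the part of $\mathcal H_j$ with $k=j$ we have $\rho_i\ge3$ and $\sum_{i\in V_j}u_i\le2s$.
- On the part with $k=j+1$ we have $u_i=\kappa$ and
$$\tau\rho_i\ge(d-\tau)\kappa-\tau-(\kappa-1)(d-2\tau)-d+3\tau=\tau\kappa .$$
- On the other parts, $V_j$ is disjoint from $V_k\cup V_{k-1}$, so $u_i=1$ and $\rho_i\ge1$.

Thus $\rho_i(x_j)\ge\pi_j$. Also, the convex function $\sum_{i\in V_j}\max\{u_i-\rho_i,0\}$ is at most $2s$ on each of these sets, and hence at $x_j$. Consequently, at most $\nu$ indices of $V_j$ have $u_i-\rho_i>6$ at $x_j$. At most $\nu$ indices have $|v_i^j|>\beta_j/\nu$. Since $|V_j|=3\nu$, we can choose $V'\subset V_j$ of size $\nu$ such that, at $x_j$,
$$\rho_i\ge\pi_j,\qquad u_i\le\rho_i+6,\qquad|v_i^j|\le\beta_j/\nu\qquad(i\in V').\tag{9}$$

*Part 3: two cases in which $(x_j,\zeta_j)$ can be returned.* Suppose that, for some $j$,
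$$\text{(A)}\quad\pi_j\ge\theta\qquad\text{or}\qquad\text{(B)}\quad\tau\sigma_j+\eta\ge\theta\tau\beta_j .$$
Put $\mu'=\mu_j+w'$ if (A) holds, and $\mu'=\mu_j-w'$ otherwise. The new centre has coordinates $(\mu',1)$ on $V_j$, $((\mu_j-\tau)\kappa,\kappa)$ on $V_{j-1}$, and $(\mu_j-\tau,1)$ on the rest of $V$. It agrees with $x^0$ outside $V$. All its ratios are at most $\mu'$.

Every point of the new free region $\mathcal T'$ has a $u$-part allowed in $\mathcal G_j$. It satisfies $|a_i-\mu u_i|\le(Md+2\tau)u_i$ on $V$ and $|a_i-a_i^0|\le w'$ outside $V$. Hence $\mathcal T'\subseteq\mathcal T$, and (C1) holds.

The points of $\mathcal A$ satisfy the new (C2), because $\mu'+w'\le\mu+w$. The functions in $\mathcal L$ satisfy the new (C3), because $x_j\in\operatorname{conv}(\mathcal A\cup\mathcal T)$. Moreover, $\ell_j\ge0$ on $\mathcal A\cup\{x_j\}$. It remains to check (C2) for $x_j$, and that $\ell_j+\eta\ge0$ on $\mathcal T'$.

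If (A) holds, (9) gives $u_i\le7\rho_i/\theta$ at $x_j$ for $i\in V'$. Thus
$$a_i-\mu_ju_i\ge\theta\tau u_i/7\ge2w'u_i,$$
which is (C2). Furthermore $\mathcal T'\subseteq\mathcal G_j$, so $\ell_j\ge0$ on $\mathcal T'$.

Otherwise (B) holds and $\mu'+w'=\mu_j$, so (C2) follows from $\rho_i(x_j)\ge0$. Let $(a,u)\in\mathcal T'$. Define $\hat a_i$ as $\mu_ju_i$ on $V_j$, as $(\mu_j-\tau)u_i$ on $V\setminus V_j$, and as $a_i^0$ outside $V$. Then $(\hat a+r,u)\in\mathcal G_j$ whenever $\|r\|_\infty\le\tau$ and $r_i\ge0$ on $V_j$. The minimum of $(v^j)^Tr$ over these vectors is $-\tau\sigma_j$, so $\ell_j(\hat a,u)\ge\tau\sigma_j$.

Now $|a_i-\hat a_i|\le2w'u_i$ on $V'$, and $|a_i-\hat a_i|\le2w'$ elsewhere. Using (9) and $\sum_{i\in V'}(u_i-1)\le\nu$, we obtain
$$\ell_j(a,u)\ge\tau\sigma_j-2w'\Bigl(\beta_j+\sum_{i\in V'}|v_i^j|(u_i-1)\Bigr)\ge\tau\sigma_j-4w'\beta_j\ge-\eta .$$

*Part 4: one of the two cases occurs.* Suppose that (A) and (B) fail for every $j$. Then
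$$\pi_j<\theta,\qquad\sigma_j<\theta\beta_j,\qquad\beta_j>\frac{\eta}{\theta\tau}\ge\frac{2\eta}{w}.\tag{10}$$
In particular, the sums of $v_i^j$ over $V_j$ and over $V$ are both at least $(1-2\theta)\beta_j$.

We first show that, for $j,k\in\{1,\dots,M\}$ with $|j-k|=1$,
$$\ell_j\ge-18d\beta_j\quad\text{on }\mathcal A\cup\mathcal H_k.\tag{11}$$
On $\mathcal A$ this follows from (7). In case (i) it also follows on $\mathcal H_k$, because $\mathcal H_k=\mathcal H_j\pm d\iota_V$. In case (ii), $K_j$ contains all residues modulo $3$, so every point of $\mathcal H_k$ has the same $u$-part as some point of $\mathcal H_j$. By (6), their $a$-parts differ by at most $9du_i\le18d$ on $V$. They differ by at most $2\tau$ outside $V$. This proves (11).

Let $1\le j<M$. For $x\in\mathcal G_{j+1}$, the point
$$x-(\kappa-1)(d-2\tau)\iota_{V_j}-(d-3\tau)\iota_V$$
belongs to $\mathcal H_j$. Hence $\ell_j(x)\ge\kappa(d-3\tau)(1-2\theta)\beta_j$. Combining this with (11), $\pi_{j+1}<\theta$ and $\kappa\ge2$ gives
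$$\ell_j(x_{j+1})\ge\bigl[(1-\theta)(1-2\theta)(1-3\theta)\kappa-18\theta\bigr]d\beta_j\ge(1-15\theta)\kappa d\beta_j .$$
For $x\in\mathcal G_j$, the point $x+(d+3\tau)\iota_V$ belongs to $\mathcal H_{j+1}$. Hence $\ell_{j+1}(x)\ge-(1+3\theta)d\beta_{j+1}$, and (11) together with $\pi_j<\theta$ gives
$$\ell_{j+1}(x_j)\ge-(1+21\theta)d\beta_{j+1}.$$

By (7), $\ell_j(x_k)\le(t_k-t_j)\gamma_k$ for all $j,k$. The last two estimates therefore imply
$$\frac{(1-15\theta)\kappa d\beta_j}{\gamma_{j+1}}\le t_{j+1}-t_j\le\frac{(1+21\theta)d\beta_{j+1}}{\gamma_j}.$$
Since $(1-15\theta)/(1+21\theta)=113/149>1/\sqrt2$, we conclude that $\beta_{j+1}\gamma_{j+1}\ge\sqrt\kappa\,\beta_j\gamma_j$. By (10),
$$\beta_M\gamma_M\ge\kappa^{(M-1)/2}\beta_1>\frac w\eta\cdot\frac{2\eta}{w}=2,$$
which contradicts (8). $\square$

Lemma 5.2 is the counterpart of Theorem 3.1(b). In both, a tolerance of $\kappa^{-\Theta(p)}$ times the current uncertainty corresponds to dividing that uncertainty by a number of order $p$. Iterating the two statements determines $b^*$.

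**Theorem 5.1.** *Let $\kappa\ge2$, $N\ge1$ and $0<\varepsilon\le1/4$. For every $m$,*
$$b^*\le(\varepsilon^{-1/N}+2)\log_2\kappa+\log_2(2/\varepsilon).$$
*If $m\ge(6\kappa)^N/\varepsilon$, or if $\kappa=2$ and $m\ge9^N$, then also*
$$b^*\ge\max\bigl\{2^{-24}\,\varepsilon^{-1/N}\log_2\kappa,\ \log_2(\kappa/(2\varepsilon))\bigr\}.$$
*For these $m$, therefore, $b^*=\Theta(\varepsilon^{-1/N}\log\kappa+\log(1/\varepsilon))$ with absolute constants.*

**Proof.** Put $p=\varepsilon^{-1/N}$.

For the upper bound, let $\eta=\varepsilon\kappa^{-p-2}/2$. We maintain an interval $[\mu,\mu+w]$ containing $\mu^*$, starting from $[-1,1]$. Its left end always lies in $[-1,1]$. With the kernel $\chi_{w,p}$ we have $|\Phi|\le2\kappa$ on $Z$, so $\phi=1/2+\Phi/(4\kappa)$ and $\gamma=1$ form a query.

The function $\Phi(a,u)=h(a-\mu u,u)$ is positively homogeneous. The subgradient $4\kappa\zeta$ supplied by an answer therefore defines a linear minorant $v^T(a-\mu u)-z^Tu$ of $\Phi$ that is exact at $x$, with $(v,z)\in\mathcal D$. By (5), $(x,v,z)$ is a $4\kappa\eta$-solution.

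For $w=2p^{-k}$ with $k<N$, we have $4\kappa\eta\le w/(p\kappa^{p+1})$. As in the proof of Theorem 3.1(b), condition (2) holds with this tolerance and $d=w/p$. Lemma 3.2 then gives the new interval $[\mu+r,\mu+r+w/p]$, where $r$ is computed from $\Phi(x)$. After $N$ queries the length is $2\varepsilon$, and we return the midpoint.

For the lower bound, suppose that a method succeeds with tolerance $\eta=2^{-b}$. First consider the instance $\{(0,\mathbf 1)\}$ and the segment from this point to $(-\alpha\mathbf 1,\mathbf 1)$, where $\alpha=\min\{1,\kappa\eta\}$. Their optimal values are $0$ and $-\alpha$. For any query, the function $\phi-t\gamma$ associated with $x=(0,\mathbf 1)$ vanishes at $x$ and is at most $1$ on $Z$. The $a$-part of any of its subgradients at $x$ thus has $\ell_1$-norm at most $1/\kappa$, so this point and subgradient form a valid answer for both instances. Hence $\alpha\le2\varepsilon<1$, which gives
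$$b\ge\log_2(\kappa/(2\varepsilon))\ge\log_2\kappa .$$

Now suppose that $b<2^{-24}p\log_2\kappa$, and put $M=\lfloor2+2b/\log_2\kappa\rfloor$. Then
$$\kappa^{(M-1)/2}\ge1/\eta,\qquad2\le M\le4b/\log_2\kappa<2^{-22}p .$$
Let $B=\lceil3\max\{M+1,\kappa\}\rceil\le6\kappa p$ under the first hypothesis on $m$, and let $B=9$ under the second. In either case $m\ge B^N$.

Start from the position with $V=I$, $\mu=0$, $w=1/2$, $x^0=(0,\mathbf 1)$ and $\mathcal A=\mathcal L=\emptyset$. Answer the $k$th query by Lemma 5.2 with $\nu=B^{N-k}$. When the method stops, the width is at least
$$\tfrac12(2^{20}M)^{-N}>\tfrac12(4/p)^N\ge2\varepsilon .$$
By Lemma 5.1, all the answers are valid for two instances whose optimal values differ by more than $2\varepsilon$. The method returns the same number for both, a contradiction. $\square$

The hard instances are polytopes with linear numerators and denominators. Theorem 5.1 does not cover randomized methods, and it does not determine $b^*$ when $m$ stays fixed while $N$ grows.
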